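\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\langle M\rangle}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}

\title[Brownian clocks for self-normalized martingales]{The Brownian clocks behind concentration inequalities for self-normalized martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bercu and Touati found a family of weighted sums $V_n$ of the total and predictable quadratic variations that give Gaussian bounds for every martingale $(M_n)$. We show that each of them is a Brownian clock: the pair $(M_n,V_n)$ is the conditional expectation of a stopped Brownian motion and of its stopping time. Among additive normalizations, this property holds for all martingales if and only if the exponential inequality does. For a single pair, the same equivalence fails even up to a constant factor. We deduce a scale-free ratio inequality of optimal order, and dimension-free inequalities in smooth normed spaces without boundedness or symmetry. Two statistical applications are given.
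\end{abstract}
\maketitle

\section{Introduction}

Consider a real martingale $(M_n)$ with respect to a filtration $(\cF_n)$, locally square integrable and starting from zero. Write $\Delta M_n=M_n-M_{n-1}$ and
$$
[M]_n=\sum_{k=1}^n\Delta M_k^2, \hspace{1.5cm} \cM_n=\sum_{k=1}^n\dE[\Delta M_k^2|\cF_{k-1}].
$$
We call a pair $(a,b)$ of nonnegative numbers \emph{admissible} if, for every real $x$,
\begin{equation}
\label{ADM}
\exp\Bigl(x-\frac{ax^2}{2}\Bigr)\leq 1+x+\frac{bx^2}{2}.
\end{equation}
In that case, $V_n=a[M]_n+b\cM_n$ satisfies, for every real $t$,
\begin{equation}
\label{CAN}
\dE\Bigl[\exp\Bigl(tM_n-\frac{t^2}{2}V_n\Bigr)\Bigr]\leq 1,
\end{equation}
and therefore, for all $x,y>0$,
\begin{equation}
\label{BT}
\dP(|M_n|\geq x,\ V_n\leq y)\leq 2\exp\Bigl(-\frac{x^2}{2y}\Bigr).
\end{equation}
The pair $(1,1)$ was used in \cite{BT08}, and the pair $(1/3,2/3)$ by Delyon \cite{Delyon}. Bercu and Touati \cite{BT19} then proved that $(a,ac(a))$ is admissible for every $a>1/8$, where
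$$
c(a)=\frac{2(1-2a+2\sqrt{a(a+1)})}{8a-1}.
$$
Inequality \eqref{CAN} is the canonical assumption of De la Pe\~na, Klass and Lai \cite{DKL}. It is the usual starting point for self-normalized bounds, see also \cite{DP}, \cite{HRMS}.

By Jensen's inequality, \eqref{CAN} holds for any conditional expectation of a pair $(B_\tau,\tau)$, where $B$ is a Brownian motion and $\tau$ a finite stopping time. We ask whether this is where the weights of Bercu and Touati come from. Let us say that an adapted nondecreasing sequence $(V_n)$ is a \emph{Brownian clock} for $(M_n)$ if some extension of the probability space carries a filtration $(\mathcal{B}_s)$, a $(\mathcal{B}_s)$-Brownian motion $B$ and finite stopping times $0=\tau_0\leq\tau_1\leq\cdots$ such that, for every $n$, $\cF_n\subset\mathcal{B}_{\tau_n}$ and
\begin{equation}
\label{CLOCK}
M_n=\dE[B_{\tau_n}|\cF_\infty], \hspace{1.5cm} V_n=\dE[\tau_n|\cF_\infty].
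\end{equation}
Here $B_{\tau_n}$ and $\tau_n$ need only be integrable conditionally on $\cF_\infty$.

The closest earlier result is due to Mykland \cite{Mykland}, in his work on asymptotic expansions. He embeds a martingale in a continuous one whose quadratic variation has explicit conditional cumulants given the original martingale, the conditional mean being $([M]_n+2\cM_n)/3$. The case of Delyon's pair should therefore be credited to him. However, no Skorokhod embedding \cite{Obloj} can account for another admissible pair. Indeed, if $B_{\tau_n}=M_n$ for a nonzero square integrable martingale, Wald's identity forces $a+b=1$, and the cubic term in \eqref{ADM} then forces $a=1/3$. In another direction, when $V_n$ is deterministic, the subgaussian comparison theorem \cite{vH} turns \eqref{CAN} into a coupling $M_n=\dE[B_{CV_n}|M_n]$ with a universal constant $C$. Sharp constants in dimension one are given in \cite{DaPo}, \cite{Zhang}.

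We prove that every admissible pair gives a Brownian clock, with no loss of constant, even when the weights are chosen at each step after seeing the increment. It follows that every Brownian inequality that is jointly convex in space and time holds for $(M_n,V_n)$. This is strictly more than \eqref{CAN} contains, since we also show that the comparison theorem is false for random normalizations.

The results are stated in Section \ref{S-MR}. Section \ref{S-SA} applies them to an autoregressive process and to online learning. The Appendices contain the construction and the proofs.

\section{Main results}
\label{S-MR}

A \emph{system of weights} for $(M_n)$ is a sequence of admissible pairs $(a_n,b_n)$ such that $(a_n,b_n)$ is $\cF_n$-measurable and $\dE[(a_n+b_n)\Delta M_n^2|\cF_{n-1}]$ is almost surely finite. We associate with it
\begin{equation}
\label{DEFV}
V_n=\sum_{k=1}^n a_k\Delta M_k^2+\sum_{k=1}^n\dE[b_k\Delta M_k^2|\cF_{k-1}].
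\end{equation}
The first theorem answers the question of the Introduction.

\begin{thm}
\label{T-CLOCK}
For every locally square integrable real martingale $(M_n)$ and every system of weights, $(V_n)$ is a Brownian clock for $(M_n)$. In particular, so is $a([M]_n+c(a)\cM_n)$ for every $a>1/8$.
\end{thm}

\begin{rem}
For $\kappa>0$, let
\begin{equation}
\label{DEFPSI}
\Psi(\kappa)=\frac{(\kappa-1)^2}{2(\kappa\log\kappa-\kappa+1)}, \hspace{1cm}\Psi(1)=1.
\end{equation}
By Lemma \ref{L-PROFILE}, $(a,b)$ is admissible if and only if $b\geq\sup_\kappa(\Psi(\kappa)-a\kappa)$. This supremum is finite for every $a>0$, so the theorem also covers $a\leq 1/8$.
\end{rem}

\begin{rem}
The representation \eqref{CLOCK} concerns the whole trajectory. For example, let $\psi\geq0$ be a concave boundary and let $\Phi\geq 0$ be convex and nondecreasing. Two applications of Jensen's inequality give
$$
\dE\Bigl[\Phi\Bigl(\sup_{n\geq 0}\bigl(M_n-\psi(V_n)\bigr)\Bigr)\Bigr]\leq
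\dE\Bigl[\Phi\Bigl(\sup_{s\geq 0}\bigl(B_s-\psi(s)\bigr)\Bigr)\Bigr].
$$
\end{rem}

The second theorem shows that, among additive normalizations valid for all martingales, Brownian clocks are the only source of \eqref{CAN}.

\begin{thm}
\label{T-EQUIV}
Let $f$ and $g$ be nonnegative Borel functions on $\dR$, vanishing at zero, with $f(x)+g(x)=o(|x|)$ as $x\to0$. For a locally square integrable martingale such that every $\dE[(f+g)(\Delta M_k)|\cF_{k-1}]$ is finite, put
$$
V_n=\sum_{k=1}^n f(\Delta M_k)+\sum_{k=1}^n\dE[g(\Delta M_k)|\cF_{k-1}].
$$
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] Every such martingale satisfies \eqref{CAN} for all $n$ and $t$.
\item[(ii)] The pair $(f(x)/x^2,g(x)/x^2)$ is admissible for all $x\neq0$.
\item[(iii)] For every such martingale, $(V_n)$ is a Brownian clock.
\end{enumerate}
\end{thm}

We return to the normalization \eqref{DEFV}. Because of the law of the iterated logarithm, $M_\nu/\sqrt{V_\nu}$ has no tail bound that is uniform over stopping times $\nu$. The next result shows that it has one under the law biased by $V_\nu$. We agree that $0/0=0$.

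\begin{thm}
\label{T-RATIO}
Let $(M_n)$ be a locally square integrable real martingale with a system of weights, and let $\nu$ be a finite stopping time. Then
\begin{equation}
\label{RATIO1}
\dE\Bigl[\frac{M_\nu^4}{V_\nu}\Bigr]\leq 9\,\dE[V_\nu].
\end{equation}
Moreover, for all $x\geq3$ and $y>0$,
\begin{align}
\label{RATIO2}
\dE\Bigl[V_\nu\,\rI_{\{|M_\nu|\geq x\sqrt{V_\nu}\}}\Bigr]&\leq 2x^3\exp\Bigl(-\frac{x^2}{2}\Bigr)\dE[V_\nu],\\
\label{RATIO3}
\dP\Bigl(\frac{|M_\nu|}{\sqrt{V_\nu+y}}\geq x\Bigr)&\leq \frac{9x}{4y}\exp\Bigl(-\frac{x^2}{2}\Bigr)\dE[V_\nu].
\end{align}
For the weights $(1/3,2/3)$, the factors $x^3$ and $x$ are optimal up to universal constants.
\end{thm}

\begin{rem}
For continuous martingales, exponential ratio inequalities of this kind, with any exponent below $1/2$, go back to Kikuchi \cite{Kikuchi}. For the weights $(a,ac(a))$, $\nu=n$ and $y=\dE[M_n^2]$, Bercu and Touati \cite{BT19}, building on \cite{DP}, bound the probability in \eqref{RATIO3} by $x^{-2/3}\exp(-x^2/3)$. We obtain $\frac94a(1+c(a))\,x\exp(-x^2/2)$.
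\end{rem}

Inequalities \eqref{RATIO1} and \eqref{RATIO2} cannot be deduced from the canonical assumption, whatever constants are allowed.

\begin{thm}
\label{T-COUNTER}
There is a pair of random variables $(A,V)$, with $V\geq1$ and $\dE[V]<\infty$, such that $\dE[\exp(tA-t^2V/2)]\leq1$ for every real $t$, while $\dE[A^4/V]=\infty$. For this pair, there is no constant $C$, Brownian motion $B$ and finite stopping time $\tau$ with
$$
A=\dE[B_\tau|A,V] \hspace{1cm}\text{and}\hspace{1cm} \dE[\tau|A,V]\leq CV.
$$
\end{thm}

The construction also works for vectors. A norm on $\dR^d$ is called $(2,D)$-smooth if, for all $x$ and $u$,
$$
\|x+u\|^2+\|x-u\|^2\leq2\|x\|^2+2D^2\|u\|^2.
$$
One can take $D=1$ for the Euclidean norm and $D^2=p-1$ for the $\ell^p$ norm with $p\geq2$. For a martingale in $\dR^d$, systems of weights and $V_n$ are defined as above, with $\|\Delta M_k\|^2$ in place of $\Delta M_k^2$.

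\begin{thm}
\label{T-VECTOR}
Let $(M_n)$ be a locally square integrable martingale in $\dR^d$, equipped with a $(2,D)$-smooth norm. For every system of weights and all $t,x,y>0$,
\begin{align}
\label{VEC1}
\dP\Bigl(\|M_n\|\geq x+\frac{tD^2}{2}V_n\ \text{ for some } n\Bigr)&\leq2\exp(-tx),\\
\label{VEC2}
\dP\bigl(\|M_n\|\geq x\text{ and }V_n\leq y\ \text{ for some } n\bigr)&\leq2\exp\Bigl(-\frac{x^2}{2D^2y}\Bigr).
\end{align}
\end{thm}

\begin{rem}
Thus \eqref{BT} holds unchanged in every Euclidean space. Pinelis \cite{Pinelis} obtained the right-hand side of \eqref{VEC2} for bounded or conditionally symmetric increments. His bounded case, in which $\sum_k\operatorname{ess\,sup}\|\Delta M_k\|^2\leq y$, follows here from the weights $(1/3,2/3)$. Without such assumptions, Rakhlin and Sridharan \cite[Theorem 1]{RS} proved a self-normalized bound involving both variations, with an additional centering term and the tail $\sqrt2\exp(-x^2/16)$.
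\end{rem}

The five theorems are proved in Appendix B, using the two lemmas of Appendix A.

\section{Statistical applications}
\label{S-SA}

\subsection{Autoregressive process}

Let $X_n=\theta X_{n-1}+\eps_n$, where $X_0\neq0$ is deterministic and the $\eps_n$ are independent and identically distributed, with mean zero and variance $\sigma^2>0$. Let
$$
I_n=\sum_{k=1}^nX_{k-1}^2, \hspace{1.5cm}\widehat\theta_n=\frac1{I_n}\sum_{k=1}^nX_{k-1}X_k.
$$
The least-squares estimator $\widehat\theta_n$ was studied at deterministic times in \cite{BT08} for Gaussian noise and in \cite{BT19} for two-point noise. We allow any noise and any stopping rule. A value of $\theta$ can be tested with the statistic $I_n(\widehat\theta_n-\theta)/\sqrt{V_n}$, where
$$
V_n=\frac13\sum_{k=1}^nX_{k-1}^2\bigl((X_k-\theta X_{k-1})^2+2\sigma^2\bigr).
$$

\begin{cor}
For every real $\theta$, every finite stopping time $\nu\geq1$ and every $x\geq3$,
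$$
\dE\Bigl[I_\nu\,\rI_{\{I_\nu|\widehat\theta_\nu-\theta|\geq x\sqrt{V_\nu}\}}\Bigr]\leq3x^3\exp\Bigl(-\frac{x^2}{2}\Bigr)\dE[I_\nu].
$$
\end{cor}

\begin{rem}
Suppose that $\dE[I_\nu]<\infty$ and that many independent copies of the experiment are pooled. The pooled least-squares estimator gives each of them a weight proportional to $I_\nu$. The stopping rule may have been designed so that most experiments reject the true value. Even so, the limiting share of the weight carried by those experiments is at most $3x^3\exp(-x^2/2)$.
\end{rem}

\begin{proof}
The martingale $M_n=\sum_{k\leq n}X_{k-1}\eps_k$ equals $I_n(\widehat\theta_n-\theta)$, and $V_n$ is its normalization for the weights $(1/3,2/3)$. We have $2\sigma^2I_\nu\leq3V_\nu$ and $\dE[V_\nu]=\sigma^2\dE[I_\nu]$, so \eqref{RATIO2} gives the result.
\end{proof}

\subsection{Online statistical learning}

Let $\xi,\xi_1,\xi_2,\ldots$ be independent and identically distributed observations. An algorithm produces a hypothesis $h_k$ from $\xi_1,\ldots,\xi_k$. It is evaluated on $d$ criteria at once, through a loss vector $\ell(h,\xi)$ with nonnegative coordinates. Set $R(h)=\dE[\ell(h,\xi)]$, $\ell_k=\ell(h_{k-1},\xi_k)$ and
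$$
R_n=\frac1n\sum_{k=1}^nR(h_{k-1}),\hspace{0.8cm}
\widehat R_n=\frac1n\sum_{k=1}^n\ell_k,\hspace{0.8cm}
\widehat\sigma_n^2=\frac1n\sum_{k=1}^n|\ell_k|^2,
$$
where $|\cdot|$ is the Euclidean norm.

\begin{cor}
Assume that $\dE[|\ell(h,\xi)|^2]\leq\sigma^2$ for all $h$, where $\sigma>0$. For every $n\geq1$ and $0<\delta<1$, with probability at least $1-\delta$,
$$
|R_n-\widehat R_n|\leq\frac{5\sigma^2+\widehat\sigma_n^2}{6\sigma}\sqrt{\frac{2\log(2/\delta)}{n}}.
$$
\end{cor}

\begin{rem}
The bound is observable, does not involve $d$, and allows unbounded losses. If $|\ell|\leq1$, it gives $\sqrt{2\log(2/\delta)/n}$. This is the two-sided form of the bound of \cite{CBCG} for a single bounded loss.
\end{rem}

\begin{proof}
Let $M_n=n(R_n-\widehat R_n)$. Since the coordinates are nonnegative,
$$
|\Delta M_k|^2\leq|\ell_k|^2+|R(h_{k-1})|^2,\hspace{0.8cm}
\dE[|\Delta M_k|^2|\cF_{k-1}]\leq\sigma^2-|R(h_{k-1})|^2.
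$$
For the weights $(1/3,2/3)$, this gives $V_n\leq n(\widehat\sigma_n^2+2\sigma^2)/3$. Now apply \eqref{VEC1} with $t^2=2\log(2/\delta)/(n\sigma^2)$ and $x=\log(2/\delta)/t$.
\end{proof}

\section*{Appendix A \\ Two key lemmas}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}

The first lemma expresses the extreme admissible pairs as quadratic integrals of a function on $[0,1]$. For $\kappa>0$, let $u_\kappa(z)=\Psi(\kappa)/(1-z+\kappa z)$ and
$$
\alpha(\kappa)=\int_0^12z(1-z)u_\kappa^2(z)\,dz,\hspace{1cm}
\beta(\kappa)=\int_0^12(1-z)^2u_\kappa^2(z)\,dz.
$$
Taylor's formula for $\kappa\log\kappa$ at the point $1$ reads
\begin{equation}
\label{TAYLOR}
\frac1{\Psi(\kappa)}=\int_0^1\frac{2(1-z)}{1-z+\kappa z}\,dz.
\end{equation}
Consequently,
\begin{equation}
\label{PROFILE}
\int_0^12(1-z)u_\kappa(z)\,dz=1 \hspace{1cm}\text{and}\hspace{1cm}\kappa\alpha(\kappa)+\beta(\kappa)=\Psi(\kappa).
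\end{equation}

\begin{lem}
\label{L-PROFILE}
For $a,b\geq0$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] The pair $(a,b)$ is admissible.
\item[(ii)] For all $\kappa>0$, $a\kappa+b\geq\Psi(\kappa)$.
\item[(iii)] For some $\kappa>0$, $a=\alpha(\kappa)$ and $b\geq\beta(\kappa)$.
\end{enumerate}
In \emph{(iii)}, $\kappa$ can be chosen as a Borel function of $a$.
\end{lem}

For the pair $(1/3,2/3)$, assertion (ii) is the classical inequality used to prove Pinsker's inequality.

\begin{proof}
Since $e^y=\max_{\kappa>0}\kappa(1+y-\log\kappa)$, admissibility means that, for all $x$ and $\kappa$,
$$
(\kappa-1)x-(a\kappa+b)\frac{x^2}{2}\leq\kappa\log\kappa-\kappa+1.
$$
Maximizing over $x$, and using continuity at $\kappa=1$, we see that (i) and (ii) are equivalent.

Assume (ii). Then $a>0$ because $\Psi$ is unbounded. The function $\alpha$ is continuous. It tends to infinity as $\kappa\to0$ by Fatou's lemma, since $u_\kappa(z)\to1/(2(1-z))$. It tends to zero as $\kappa\to\infty$, since $\alpha(\kappa)\leq\Psi(\kappa)/\kappa$. Let $\kappa$ be the smallest solution of $\alpha(\kappa)=a$. It is a monotone, hence Borel, function of $a$. By \eqref{PROFILE}, $b\geq\Psi(\kappa)-a\kappa=\beta(\kappa)$, which is (iii).

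Assume (iii) and let $\lambda>0$. By \eqref{PROFILE}, the Cauchy--Schwarz inequality and \eqref{TAYLOR},
$$
1\leq\frac1{\Psi(\lambda)}\int_0^12(1-z)(1-z+\lambda z)u_\kappa^2(z)\,dz\leq\frac{a\lambda+b}{\Psi(\lambda)},
$$
which is (ii).
\end{proof}

The second lemma gives a probabilistic meaning to the three kernels $2(1-z)$, $2z(1-z)$ and $2(1-z)^2$. The construction is a form of rejection sampling. Each excursion of a reflected Brownian motion tries out one candidate for the next increment, and the first excursion to reach level $1$ is accepted. The accepted excursion produces the total variation, and the rejected ones produce the predictable variation. Attaching independent marks to excursions is Walsh's device \cite{Walsh}, and the rejected candidates are tangent copies in the sense of decoupling theory \cite{DG}.

\begin{lem}
\label{L-MARKS}
Let $\zeta_k=(\phi_k,\chi_k)$, $k\geq1$, be an adapted sequence with values in $C^1([0,1],\dR^d)\times\dR^d$, such that almost surely
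\begin{equation}
\label{INTEG}
\dE\Bigl[\int_0^1(1-z)|\phi_k(z)|^2dz+|\chi_k|^2\,\Big|\,\cF_{k-1}\Bigr]<\infty.
\end{equation}
Put $\overline\phi_k=\int_0^12(1-z)\phi_k(z)dz$. On an extension of the probability space, there are a filtration $(\cG_t)$, a real $(\cG_t)$-Brownian motion $W$, a progressive process $H$ in $\dR^d$ and finite stopping times $0=T_0<T_1<\cdots$ tending to infinity, such that $\cF_k\subset\cG_{T_k}$,
\begin{equation}
\label{MEAN}
\dE\Bigl[\int_{T_{k-1}}^{T_k}H_s\,dW_s\,\Big|\,\cF_\infty\Bigr]=\overline\phi_k-\dE[\overline\phi_k|\cF_{k-1}],
\end{equation}
and, for every norm on $\dR^d$,
\begin{multline}
\label{TIME}
\dE\Bigl[\int_{T_{k-1}}^{T_k}\|H_s\|^2ds\,\Big|\,\cF_\infty\Bigr]=\int_0^12z(1-z)\|\phi_k(z)\|^2dz\\
+\dE\Bigl[\int_0^12(1-z)^2\|\phi_k(z)\|^2dz+\|\chi_k\|^2\,\Big|\,\cF_{k-1}\Bigr].
\end{multline}
\end{lem}

\begin{proof}
\emph{Step 1. Construction.} Adjoin a Brownian motion $W$ and uniform variables $U_{k,j}$, $k\geq1$, $j\geq0$, all independent of each other and of $\cF_\infty$. Let $\mu_k$ be a regular conditional law of $\zeta_k$ given $\cF_{k-1}$. As the state space is Polish, there is an $\cF_{k-1}\otimes\mathcal{B}([0,1])$-measurable map that sends the uniform law to $\mu_k(\omega)$ for each $\omega$, see \cite[Lemma 3.22]{Kallenberg}. Let $\zeta_{k,j}$ be its value at $(\omega,U_{k,j})$. These variables have two properties.
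\begin{enumerate}
\item[(P1)] Given $W$ and $\cF_\infty$, the $\zeta_{k,j}$, $j\geq0$, are independent with law $\mu_k$.
\item[(P2)] Given $W$, $\cF_{k-1}$ and the $U_{i,j}$ with $i<k$, the variables $\zeta_k,\zeta_{k,0},\zeta_{k,1},\ldots$ are independent with law $\mu_k$.
\end{enumerate}
Starting from $T_0=0$, set $S_k=T_{k-1}+1$ and let
$$
Z_t=W_t-\min_{S_k\leq s\leq t}W_s
$$
from time $S_k$ until the first time $T_k$ at which it equals $1$. We call $[T_{k-1},T_k]$ the $k$th cycle. The cycles depend only on $W$. The connected components of $\{t\in(S_k,T_k):Z_t>0\}$ are the excursion intervals. The one that ends at $T_k$ is called accepted, and the others rejected.

Fix an enumeration $(q_j)_{j\geq1}$ of the positive rationals. We mark the intervals of the $k$th cycle as follows. The accepted excursion receives $\zeta_k$. A rejected excursion receives $\zeta_{k,j}$, where $j$ is the least index such that it contains $q_j$. The interval $(T_{k-1},S_k)$ receives $\zeta_{k,0}$. Let $J_t$ be the mark at time $t$. If $J_t=(\phi,\chi)$, put $H_t=\chi$ on $(T_{k-1},S_k)$ and $H_t=\phi(Z_t)$ on the excursion intervals. Outside the marked intervals, $J$ and $H$ are zero.

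Let $\cG_t^0$ be generated by the variables $W_s$, $J_s$ with $s\leq t$, and by the events $E\cap\{T_k\leq t\}$ with $k\geq0$ and $E\in\cF_k$. Let $(\cG_t)$ be the usual augmentation. Then $\cF_k\subset\cG_{T_k}$. The union of the marked intervals is a progressive open set, on which $J_t=\lim_nJ_{\lfloor nt\rfloor/n}$. Hence $J$ and $H$ are progressive.

\emph{Step 2. The process $W$ is a $(\cG_t)$-Brownian motion.} Fix $t$ and condition on the whole path of $W$. Let $k$ be such that $T_{k-1}\leq t<T_k$. The generators of $\cG_t^0$ then involve only $\cF_{k-1}$, the marks of the first $k-1$ cycles, and the marks of those intervals of the $k$th cycle that meet $[0,t]$. By (P2), these last marks are conditionally independent with the same law $\mu_k$. This is true whatever their labels are, and whether or not the excursion in progress will be accepted. Thus the conditional law of any finite family of generators depends only on $(W_s)_{s\leq t}$. In other words, $\cG_t^0$ and $W$ are conditionally independent given $(W_s)_{s\leq t}$. The increments of $W$ after time $t$ are therefore independent of $\cG_t^0$, and this property passes to the usual augmentation.

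\emph{Step 3. Proof of \eqref{TIME}.} On $[S_k,T_k]$, $Z$ is a reflected Brownian motion run from $0$ until it hits $1$. Its mean occupation density is $2(1-z)$. Given the past of $W$ at a time $s$ of this interval, the excursion in progress is accepted with probability $Z_s$. Hence the mean occupation density is $2z(1-z)$ for the accepted excursion, and $2(1-z)^2$ for all the rejected ones together. We obtain \eqref{TIME} by integrating first over the uniform variables, using (P1), and then over $W$.

By \eqref{INTEG}, it follows that
\begin{equation}
\label{L2}
\dE\Bigl[\int_{T_{k-1}}^{T_k}|H_s|^2ds\,\Big|\,\cF_{k-1}\Bigr]<\infty \hspace{1cm}\text{a.s.}
\end{equation}
The stochastic integral in \eqref{MEAN} is thus well defined. It has a finite second moment given $\cF_{k-1}$, and hence also given $\cF_\infty$.

\emph{Step 4. Proof of \eqref{MEAN}.} The interval $(T_{k-1},S_k)$ contributes zero, because $W_{S_k}-W_{T_{k-1}}$ is centered and independent of $\cF_\infty$ and $\zeta_{k,0}$.

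Fix $0<\eps<1$. For each excursion of the $k$th cycle that reaches level $\eps$, we call \emph{trial} its part after the first visit to $\eps$. Let $H^\eps$ be equal to $H$ on the trials and to zero elsewhere. During a trial, $dW=dZ$. By the strong Markov property, the pieces of $Z$ on the successive trials are distributed as independent copies of a Brownian motion $w$, started at $\eps$ and stopped at its exit time $\rho$ from $(0,1)$. These copies are observed until the first one that exits at $1$, and $\dP(w_\rho=1)=\eps$.

For a deterministic function $\phi$ of class $C^1$, let
$$
I(\phi)=\int_0^\rho\phi(w_s)\,dw_s=\int_\eps^{w_\rho}\phi(z)\,dz-\frac12\int_0^\rho\phi'(w_s)\,ds.
$$
The mark is known at the beginning of a trial. By It\^o's formula, the integral of $H$ over the trial is therefore the same pathwise functional of its mark and of its piece of $Z$. The Green function of $w$ is $\eps G_\eps$, where
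$$
G_\eps(z)=2\min\Bigl(\frac{(1-\eps)z}{\eps},1-z\Bigr).
$$
In particular, $I(\phi)$ is centered and $\dE[|I(\phi)|^2]\leq\int_0^12(1-z)|\phi(z)|^2dz$. Together with \eqref{INTEG}, this justifies the use of Fubini's theorem below. Write $\phi^\eps=\int_0^1G_\eps(z)\phi(z)dz$. Since $w_\rho$ is $0$ or $1$,
$$
\dE[I(\phi)\rI_{\{w_\rho=1\}}]=\dE[I(\phi)(w_\rho-\eps)]=\dE\Bigl[\int_0^\rho\phi(w_s)\,ds\Bigr]=\eps\phi^\eps.
$$
Thus $I(\phi)$ has mean $\phi^\eps$ on an accepted trial, and mean $-\eps\phi^\eps/(1-\eps)$ on a rejected one. The expected number of rejected trials is $(1-\eps)/\eps$. Using (P1) and the independence of $W$ and $\cF_\infty$, we obtain
\begin{equation}
\label{MEANEPS}
\dE\Bigl[\int_{S_k}^{T_k}H_s^\eps\,dW_s\,\Big|\,\cF_\infty\Bigr]=\phi_k^\eps-\dE[\phi_k^\eps|\cF_{k-1}].
\end{equation}
As $\eps$ decreases to zero, $G_\eps(z)$ increases to $2(1-z)$ for $z>0$. The right-hand side of \eqref{MEANEPS} therefore converges to that of \eqref{MEAN}. Moreover, $|H^\eps|\leq|H|$ and $H^\eps\to H$ pointwise on $(S_k,T_k)$. By \eqref{L2} and It\^o's isometry,
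$$
\dE\Bigl[\Bigl|\int_{S_k}^{T_k}(H_s-H_s^\eps)\,dW_s\Bigr|^2\,\Big|\,\cF_{k-1}\Bigr]\longrightarrow0\hspace{1cm}\text{a.s.}
$$
Hence the left-hand side of \eqref{MEANEPS} converges in probability to that of \eqref{MEAN}.
\end{proof}

\section*{Appendix B \\ Proofs of the theorems}
\setcounter{section}{2}
\setcounter{equation}{0}

\begin{proof}[\bf Proof of Theorem \ref{T-CLOCK}]
For later use, we begin with a martingale in $\dR^d$. Lemma \ref{L-PROFILE} provides $\cF_k$-measurable variables $\kappa_k$ such that $a_k=\alpha(\kappa_k)$ and $b_k\geq\beta(\kappa_k)$. We apply Lemma \ref{L-MARKS} with
$$
\phi_k(z)=u_{\kappa_k}(z)\,\Delta M_k,\hspace{1.5cm}\chi_k=\sqrt{b_k-\beta(\kappa_k)}\,\Delta M_k.
$$
Condition \eqref{INTEG} holds because
$$
\int_0^12(1-z)|\phi_k(z)|^2dz+|\chi_k|^2=(a_k+b_k)|\Delta M_k|^2.
$$
By \eqref{PROFILE}, $\overline\phi_k=\Delta M_k$, and the right-hand side of \eqref{TIME} is $V_k-V_{k-1}$. The continuous local martingale $N_t=\int_0^tH_s\,dW_s$ therefore satisfies
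\begin{equation}
\label{REP}
M_n=\dE[N_{T_n}|\cF_\infty],\hspace{1cm}V_n=\dE\Bigl[\int_0^{T_n}\|H_s\|^2ds\,\Big|\,\cF_\infty\Bigr].
\end{equation}
Now let $d=1$ and $C_s=\inf\{t:\langle N\rangle_t>s\}$. By the Dambis--Dubins--Schwarz theorem \cite[Theorem 18.4]{Kallenberg}, $N_t=B_{\langle N\rangle_t}$, where $B$ is a Brownian motion for a standard extension $(\mathcal{B}_s)$ of the filtration $(\cG_{C_s})$. Put $\tau_n=\langle N\rangle_{T_n}$. For $E\in\cF_n\subset\cG_{T_n}$,
$$
E\cap\{\tau_n\leq s\}=E\cap\{T_n\leq C_s\}\in\cG_{C_s}.
$$
Hence $\tau_n$ is a stopping time, $\cF_n\subset\mathcal{B}_{\tau_n}$, and \eqref{REP} becomes \eqref{CLOCK}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-EQUIV}]
Assume (i) and fix $x\neq0$. Let $\cF_0$ be trivial, and let $M_1$ be equal to $x$ with probability $p$ and to $-px/(1-p)$ otherwise. At the second value, $f$ and $g$ are $o(p)$ as $p\to0$. Hence \eqref{CAN} gives, for each fixed $t$,
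$$
p\exp\Bigl(tx-\frac{t^2}{2}f(x)\Bigr)+1-p-ptx\leq1+\frac{pt^2}{2}g(x)+o(p).
$$
Comparing the terms of order $p$, we find
$$
\exp\Bigl(tx-\frac{t^2}{2}f(x)\Bigr)\leq1+tx+\frac{t^2}{2}g(x)
$$
for all $t$, which is (ii).

If (ii) holds, take $a_k=f(\Delta M_k)/\Delta M_k^2$ and $b_k=g(\Delta M_k)/\Delta M_k^2$, with the pair $(1/3,2/3)$ when $\Delta M_k=0$. Then Theorem \ref{T-CLOCK} gives (iii).

Finally, under (iii), Jensen's inequality bounds the left-hand side of \eqref{CAN} by $\dE[\exp(tB_{\tau_n}-t^2\tau_n/2)]$, which is at most $1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-RATIO}]
Let $\cL=\partial_v+\frac12\partial_x^2$. Let $F\geq0$ be a smooth convex function on $\dR\times(0,\infty)$, nonincreasing in $v$, with $F(0,v)=0$ and $\cL F\leq K$ for a constant $K>0$. We set $F(0,0)=0$. It\^o's formula, localization and Fatou's lemma give $\dE[F(B_\tau,\tau+\eps)]\leq K\dE[\tau]$ for every finite stopping time $\tau$ and every $\eps>0$.

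Suppose that $A=\dE[B_\tau|\cA]$ and $V\geq\dE[\tau|\cA]$ for some $\sigma$-field $\cA$, and that $A=0$ on $\{V=0\}$. By Jensen's inequality, and monotone convergence as $\eps\to0$,
\begin{equation}
\label{TRANSFER}
\dE[F(A,V)]\leq K\dE[V].
\end{equation}
By Theorem \ref{T-CLOCK} for the stopped martingale, this applies to $(M_{\nu\wedge n},V_{\nu\wedge n})$. By Fatou's lemma, it also holds for $(M_\nu,V_\nu)$.

For every integer $k\geq2$, the function $x^{2k}v^{1-k}$ is convex. Indeed, its Hessian matrix has nonnegative diagonal entries and determinant $2k^2(k-1)x^{4k-2}v^{-2k}$. With $z=x/\sqrt v$, we have $\cL(x^4/v)=6z^2-z^4\leq9$, which proves \eqref{RATIO1}.

Next, let
$$
F_0(x,v)=4\int_0^\infty\Bigl(\cosh(tx)-1-\frac{t^2x^2}{2}\Bigr)e^{-t^2v/2}\,\frac{dt}{t^3}
=\sum_{k\geq2}\frac{2^k(k-2)!}{(2k)!}\,\frac{x^{2k}}{v^{k-1}}.
$$
The series shows that $F_0$ is convex and that $F_0(x,v)=vF_0(z,1)$. Differentiation under the integral gives $\cL F_0=x^2\int_0^\infty te^{-t^2v/2}dt=z^2$. The function $F=F_0+x^4/(6v)$ thus satisfies $\cL F=2z^2-z^4/6\leq6$, and so
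\begin{equation}
\label{F0}
\dE[F_0(M_\nu,V_\nu)]\leq6\,\dE[V_\nu].
\end{equation}
For $u\geq6$, $\cosh u-1-u^2/2\geq(1/2-19e^{-6})e^u\geq9e^u/20$. For $z\geq3$, we keep only the range $|t-z|\leq1$ in the integral and find
\begin{equation}
\label{LOWF0}
F_0(z,1)\geq\frac95\,e^{z^2/2}\int_{-1}^1\frac{e^{-s^2/2}}{(z+s)^3}\,ds\geq\frac{3}{z^3}\,e^{z^2/2}.
\end{equation}
The last step uses $(z+s)^{-3}+(z-s)^{-3}\geq2z^{-3}$ and $\int_{-1}^1e^{-s^2/2}ds\geq5/3$. The right-hand side of \eqref{LOWF0} increases for $z\geq3$, so \eqref{F0} implies \eqref{RATIO2}.

On the event in \eqref{RATIO3}, we have $V_\nu>0$ and $|M_\nu|/\sqrt{V_\nu}\geq x\sqrt{1+r}$, where $r=y/V_\nu$. Using \eqref{LOWF0}, $1+r\leq e^r$ and $e^u\geq eu$, we get on this event
$$
F_0(M_\nu,V_\nu)\geq\frac{3y}{x^3}\,e^{x^2/2}\,\frac{e^{(x^2-3)r/2}}{r}\geq\frac{3ey(x^2-3)}{2x^3}\,e^{x^2/2}\geq\frac{ey}{x}\,e^{x^2/2}.
$$
Since $6/e<9/4$, \eqref{RATIO3} follows from \eqref{F0}.

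It remains to prove optimality. Fix $x\geq3$. Let $\tau$ be the minimum of $2x^2$ and of the first time $s$ at which $B_s$ leaves the interval $(s/2-1,x\sqrt{s+2})$. Since $0=\dE[B_\tau]\geq\dE[\tau]/2-1$, we have $\dE[\tau]\leq2$. Consider the event
$$
E=\bigl\{B_\tau=x\sqrt{\tau+2},\ \ x^2/32<\tau<2x^2\bigr\}.
$$
If $B$ is given a drift $\mu\in[2,3]$, then $s-1<B_s<4s+1$ for all $s$ with probability at least $1-2e^{-2}>1/2$. In that case $E$ occurs, because $2x^2-1>x\sqrt{2x^2+2}$ and $x\sqrt{s+2}\geq x\sqrt{s/2}+1$. On $E$,
$$
\int_2^3\exp\Bigl(\mu B_\tau-\frac{\mu^2\tau}{2}\Bigr)d\mu\leq\sqrt{\frac{2\pi}{\tau}}\exp\Bigl(\frac{x^2}{2}+\frac{x^2}{\tau}\Bigr)\leq\frac Cx\,e^{x^2/2}
$$
for a universal constant $C$. Girsanov's formula now yields $\dP(E)\geq xe^{-x^2/2}/(2C)$, and hence $\dE[\tau\,\rI_E]\geq x^3e^{-x^2/2}/(64C)$.

Finally, let $(M_n)$ be the symmetric random walk with steps $\pm\eta$, for which $V_n=n\eta^2$. Define $\nu$ by the same rule as $\tau$, with $(M_n,V_n)$ in place of $(B_s,s)$. Brownian motion crosses each of the two smooth boundaries as soon as it touches it. By Donsker's theorem, $(M_\nu,V_\nu)$ therefore converges in law to $(B_\tau,\tau)$ as $\eta\to0$. The variables $V_\nu$ are bounded, and the two boundaries stay apart on $[0,2x^2]$. For small $\eta$, the left-hand sides of \eqref{RATIO2} and of \eqref{RATIO3} with $y=2$ are thus at least a universal multiple of their right-hand sides.
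\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-COUNTER}]
For $j\geq2$, let $z_j=\sqrt{2\log j}>1$ and $w_j=\eta/(jz_j^6)$, where $\eta>0$ will be small. Then
$$
\sum_{j\geq2}w_jz_j^2=K\eta\ \text{ with }K<\infty,\hspace{1.5cm}\sum_{j\geq2}w_jz_j^4=\infty.
$$
Choose numbers $v_j\geq1$ growing so fast that the intervals
$$
\Lambda_j=\Bigl(\frac1{z_j\sqrt{v_j}},\frac{2z_j}{\sqrt{v_j}}\Bigr)
$$
are disjoint and contained in $(0,1)$. Let $(A,V)$ take each of the values $(\pm z_j\sqrt{v_j},v_j)$ with probability $w_j/(2v_j)$, and the value $(0,1)$ with the remaining probability $p$. For small $\eta$, $p\geq1/2$. We have $\dE[V]\leq1+\sum w_j<\infty$ and $\dE[A^4/V]=\sum w_jz_j^4=\infty$.

By symmetry, it suffices to check the canonical assumption for $t>0$. We have
$$
\dE[e^{tA-t^2V/2}]-1=-p\bigl(1-e^{-t^2/2}\bigr)+\sum_{j\geq2}r_j(t),
$$
where
$$
r_j(t)=\frac{w_j}{v_j}\Bigl(\cosh(tz_j\sqrt{v_j})\,e^{-t^2v_j/2}-1\Bigr).
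$$
To the right of $\Lambda_j$, $r_j(t)\leq0$ because $\cosh u\leq e^u$ for $u\geq 0$. To the left of $\Lambda_j$, $r_j(t)\leq t^2w_jz_j^2$ because $\cosh u\leq1+u^2$ on $[0,1]$. On $\Lambda_j$,
$$
r_j(t)\leq\frac{w_j}{v_j}\,e^{z_j^2/2}\leq t^2jw_jz_j^2\leq\eta t^2.
$$
Each $t$ belongs to at most one interval. The sum of the $r_j(t)$ is therefore nonpositive for $t\geq1$, and at most $(K+1)\eta t^2$ for $t<1$. Since $p(1-e^{-t^2/2})\geq t^2/6$ for $t<1$, the canonical assumption holds when $\eta$ is small enough.

If a representation as in the statement existed, \eqref{TRANSFER} applied to $(A,CV)$ and $F=x^4/v$ would give $\dE[A^4/V]\leq9C^2\dE[V]<\infty$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-VECTOR}]
Following Pinelis \cite{Pinelis}, we use the function $f(x)=\cosh(t\|x\|)$. Write $f(x)=G(\|x\|^2)$ with $G(q)=\cosh(t\sqrt q)$. Then $G'\geq0$, $G''\geq0$ and $2G'+4qG''=t^2G$.

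Fix $x,u\in\dR^d$ and let $q(r)=\|x+ru\|^2$. Both $q(r)$ and $D^2\|u\|^2r^2-q(r)$ are convex. Hence $q'$ is Lipschitz and $q''\leq2D^2\|u\|^2$ almost everywhere. We also have $(q')^2\leq4q\|u\|^2$ and $D\geq1$. It follows that
$$
\partial_u^2f\leq t^2D^2\|u\|^2f
$$
in the sense of distributions. The convolution $f_\eta$ of $f$ with a smooth probability density supported in a ball of radius $\eta$ around zero satisfies the same inequality pointwise.

Let $N$ and $H$ be as in \eqref{REP}, and put $Q_s=\int_0^s\|H_r\|^2dr$. By It\^o's formula, $f_\eta(N_s)\exp(-t^2D^2Q_s/2)$ is a positive supermartingale. Optional stopping, and Fatou's lemma as $\eta\to0$, give
$$
\dE\bigl[f(N_{T_n})\exp(-t^2D^2Q_{T_n}/2)\bigr]\leq1.
$$
The function $(x,v)\mapsto f(x)\exp(-t^2D^2v/2)$ has a convex logarithm, so it is convex. By \eqref{REP} and Jensen's inequality,
$$
\dE\Bigl[\cosh(t\|M_n\|)\exp\Bigl(-\frac{t^2D^2}{2}V_n\Bigr)\Bigr]\leq1.
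$$
We apply this to the martingale stopped at the first time when $\|M_n\|\geq x+tD^2V_n/2$. At that time the integrand is at least $e^{tx}/2$, which proves \eqref{VEC1}. Inequality \eqref{VEC2} follows from \eqref{VEC1}, used with $t=x/(D^2y)$ and with $x/2$ in place of $x$.
\end{proof}

\end{document}
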